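# A Short Proof of the Adaptive Batch Size Theorem for Safe Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods choose their meta-parameters so that each update improves the policy with high probability. For Gaussian policies, Papini, Pirotta and Restelli found in closed form the step size and batch size that maximize the guaranteed improvement per trajectory. We give a short, self-contained proof of their theorem. The performance bound comes from an elementary estimate on a likelihood ratio, without value functions or policy Hessians. The two meta-parameters are then optimized together by factoring one cubic and completing one square. The printed theorem needs three corrections: a lost factor, the treatment of rounding, and an unstated independence hypothesis. We show that each is necessary, and we prove the corrected theorem with twice its guaranteed improvement.

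## 1 Introduction

When a controller is tuned on a physical system, every trajectory has a cost and a bad update can do damage. A policy gradient method must then decide how many trajectories to collect and how far to move. Papini, Pirotta and Restelli [1, Theorem 4.2] answered both questions for Gaussian policies. One should update only the coordinate with the largest estimated derivative, use a constant step size, and take a batch size inversely proportional to the square of that derivative.

Their proof follows the conservative policy iteration tradition [2, 3, 4] and passes through seven intermediate results. It imports a policy improvement bound and a second-derivative bound from [4], together with Pinsker's inequality and the policy gradient theorem. It then optimizes in stages over the support of the step, the coordinate, the step length and the batch size. Later work obtains quadratic performance bounds by estimating the Hessian of the expected return [5, 6]. The shortest earlier route we know combines the bound of Yuan, Gower and Lazaric [6] with the staged optimization of [1]. That route differentiates an infinite-horizon expectation twice, and it misses the constant of [1] when the discount factor and the action space are both small.

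Our starting point is the inequality $x\ge 1+\log x$ applied to a likelihood ratio. This idea belongs to expectation-maximization policy search [7, 8]. Le Roux [9] showed that shifting signed rewards adds a Kullback–Leibler penalty to the resulting bound, and related bounds for discounted problems appear in [10, 11]. We use the idea in a two-sided form, which also proves that the gradient exists, and we add a volume estimate that reaches the constant of [1] in every case. We then replace the staged optimization with one chain of two inequalities, using the familiar device of a polynomial with a double root. The main proof invokes no result from the reinforcement learning literature.

Section 2 fixes the setting, Section 3 gives the performance bound, and Section 4 states the main theorem. Section 5 justifies the corrections to the printed statement. The proofs are in Appendix A.

## 2 Preliminaries

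Consider a Markov decision process with state space $\mathcal S$, action space $\mathcal A\subset\mathbb R$ of Lebesgue measure $0<|\mathcal A|<\infty$, and discount factor $\gamma\in[0,1)$. Rewards satisfy $|\mathcal R(s,a)|\le R$ with $R>0$. The transition kernel and the initial distribution are arbitrary. For $\theta\in\mathbb R^m$, the Gaussian policy draws $a_t\sim\mathcal N(\theta^T\phi(s_t),\sigma^2)$, and its performance is
$$J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E_\theta[\mathcal R(s_t,a_t)].$$

A Gaussian draw can fall outside $\mathcal A$. The equations defining $Q$ and $J$ in [1] integrate the Gaussian density over $\mathcal A$ only. Equivalently, such a draw earns nothing and leads to an absorbing state with zero reward and zero features. We adopt this convention, and let the policy keep drawing actions in the absorbing state.

The constant $c$ of [1] is
$$c=\frac{RM_\phi^2}{(1-\gamma)^2\sigma^2}\left(\kappa+\frac{\gamma}{2(1-\gamma)}\right),\qquad\text{where }\kappa=\frac{|\mathcal A|}{\sqrt{2\pi}\,\sigma}$$
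and $M_\phi$ is the feature bound below. The absorption convention is used only when $\kappa<1$. For $\kappa\ge1$, our results hold for any treatment of out-of-range actions that does not depend on $\theta$ and keeps rewards in $[-R,R]$, such as clipping.

We write $x_+=\max\{x,0\}$.

## 3 Performance Bound for Gaussian Policies

Section 3.1 compares $J$ with its linearization. Section 3.2 applies the comparison to an update built from an estimated gradient.

### 3.1 Exact Framework

**Assumption 3.1.** *There is $M_\phi>0$ such that $|\phi_i(s)|\le M_\phi$ for every $s$ and $i$.*

**Lemma 3.2.** *Under Assumption 3.1, $J$ is differentiable, and for all $\theta,\Delta\in\mathbb R^m$,*
$$\left|J(\theta+\Delta)-J(\theta)-\nabla J(\theta)^T\Delta\right|\le\min\{1,\kappa\}\frac{RM_\phi^2}{(1-\gamma)^2\sigma^2}\|\Delta\|_1^2\le c\|\Delta\|_1^2 .$$

The idea is that the linearization error of a likelihood ratio has mean zero and cannot be very negative. Such a random variable is small in absolute mean.

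### 3.2 Approximate Framework

Let $g$ be an estimate of $\nabla J(\theta)$. A *step size* is a matrix $\Lambda=\mathrm{diag}(\alpha_1,\dots,\alpha_m)$ with all $\alpha_i\ge0$, and the updated parameter is $\theta+\Lambda g$.

Suppose that $\|g-\nabla J(\theta)\|_\infty\le\epsilon$. Then $g_i\nabla_iJ(\theta)\ge|g_i|(|g_i|-\epsilon)$, so Lemma 3.2 with $\Delta=\Lambda g$ gives
$$J(\theta+\Lambda g)-J(\theta)\ge\sum_i\alpha_i|g_i|(|g_i|-\epsilon)-c\Big(\sum_i\alpha_i|g_i|\Big)^2. \tag{1}$$

The quantity optimized in [1], written in coordinates, is
$$B(\Lambda,\epsilon)=\sum_i\alpha_i(|g_i|-\epsilon)_+^2-c\Big(\sum_i\alpha_i(|g_i|+\epsilon)\Big)^2 .$$
It is at most the right side of (1) whenever $\Lambda$ moves only coordinates with $|g_i|\ge\epsilon$, as the optimal step will.

## 4 Adaptive Batch Size

Now let $g$ be computed from $N$ trajectories, with error radius $\epsilon(N)$. The objective and the error model are those of [1].

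**Definition 4.1.** The improvement per trajectory is $\Upsilon_\delta(\Lambda,N)=B(\Lambda,\epsilon(N))/N$.

**Assumption 4.1.** *For some $\delta\in(0,1)$ and $d_\delta>0$ we have $\epsilon(N)=d_\delta/\sqrt N$, and each of the events*
$$E_i=\{|g_i-\nabla_iJ(\theta)|\le\epsilon(N)\},\qquad i=1,\dots,m,$$
*has probability at least $1-\delta$.*

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold. Put $G=\|g\|_\infty$, let $k$ be the first index with $|g_k|=G$, and define $\Lambda^*$, $\bar N$ and $N^*$ by*
$$\alpha_i^*=\begin{cases}\dfrac{13-3\sqrt{17}}{4c}&\text{if }i=k,\\[4pt]0&\text{otherwise,}\end{cases}\qquad \bar N=\frac{(13+3\sqrt{17})\,d_\delta^2}{2G^2},\qquad N^*=\lceil\bar N\rceil,$$
*with $N^*=\infty$ if $g=0$.*

*(i) For each $g\ne0$, the pair $(\Lambda^*,\bar N)$ maximizes $\Upsilon_\delta$ over all step sizes and all real $N>0$. At this pair, $B$ equals*
$$B^*=\frac{393-95\sqrt{17}}{8}\cdot\frac{G^2}{4c}\ \ge\ 0.16\,\frac{G^2}{4c}.$$

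*(ii) On the event $E_1\cap\dots\cap E_m$, if $N\ge N^*$ then*
$$J(\theta+\Lambda^*g)-J(\theta)\ge 2B^* .$$
*This event has probability at least $(1-\delta)^m$ if the $E_i$ are independent, and at least $1-m\delta$ in general.*

This is Theorem 4.2 of [1], with $2B^*$ in place of $B^*$ and with three corrections.

1. The printed guarantee omits the divisor $4c$. It is present in the appendix of [1] until the optimal batch size is substituted.
2. Exact optimality holds before rounding, which is what the argument in [1] addresses. Since $B$ is non-increasing in $\epsilon$, the rounded pair satisfies $\Upsilon_\delta(\Lambda^*,N^*)\ge(\bar N/N^*)\max\Upsilon_\delta$.
3. The product $(1-\delta)^m$ does not follow from Assumption 4.1 alone, so we state the independence that it presupposes.

As in [1], $N^*$ depends on $g$, and $g$ is held fixed in the optimization. Part (ii) allows a random $N$, provided Assumption 4.1 holds for that $N$. A concentration inequality for fixed sample sizes does not by itself ensure this when $N$ is chosen from the same data.

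### 4.1 Chebyshev's and Hoeffding's Bounds

For the two choices of $d_\delta$ that [1] uses with Assumption 4.1, the spare factor of two can be traded for the independence hypothesis.

**Corollary 4.3.** *Let Assumption 3.1 hold, fix $N$, and let $g$ be the mean of $N$ independent unbiased gradient samples. Suppose that either*

- *each component of each sample has variance at most $V$, and $d_\delta=\sqrt{V/\delta}$; or*
- *each component of each sample lies in a fixed interval of length $\mathbf R$, and $d_\delta=\mathbf R\sqrt{\log(2/\delta)/2}$.*

*Then, with probability at least $1-m\delta/4$, the condition $N\ge N^*$ implies $J(\theta+\Lambda^*g)-J(\theta)\ge B^*$. Moreover, $1-m\delta/4\ge(1-\delta)^m$ whenever $m\delta\le3$.*

If $m\delta>3$, then $(1-\delta)^m<e^{-3}<0.05$. So for these two bounds, the confidence claimed in [1] needs no independence between components whenever it is at least 5%.

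## 5 Counterexamples

The first three examples show that the printed statement fails without the corrections. The last explains why Section 2 needs a convention when $\kappa<1$. None is used in the proofs.

**The divisor $4c$.** Take any problem with $\nabla J(\theta)\ne0$ and let $g=\nabla J(\theta)$, which satisfies Assumption 4.1. Multiply the rewards and $R$ by $\lambda>0$. Both $g$ and $c$ are multiplied by $\lambda$, so $\Lambda^*g$ is unchanged and the improvement is multiplied by $\lambda$. The printed bound $0.16\,G^2$ is multiplied by $\lambda^2$, so it fails for large $\lambda$.

**Rounding.** For $\epsilon<G$, the best step size along coordinate $k$ is $(G-\epsilon)^2/\big(2c(G+\epsilon)^2\big)$. It is strictly decreasing in $\epsilon$ and equals $\alpha_k^*$ at $\epsilon(\bar N)$. If $\bar N$ is not an integer, then $\epsilon(N^*)<\epsilon(\bar N)$. Hence $(\Lambda^*,N^*)$ is not an exact maximizer, even among integer batch sizes.

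**Dependent errors.** Let $\gamma=0$, $\sigma=1$ and $\mathcal A=[-1,1]$, with reward $1$ on $\mathcal A$. Let $s_0$ be uniform on $\{1,\dots,m\}$, and let $\phi(s)$ be the $s$-th unit vector. Then $\theta=0$ maximizes $J$.

At $\theta=0$, the sample $\mathrm{sign}(a_0)\phi(s_0)$ is unbiased for $\nabla J(0)=0$, and its components have variance $1/m$. By Chebyshev's inequality, its averages satisfy Assumption 4.1 with $d_\delta^2=1/(m\delta)$. If $m\delta\ge13$ and $N=1$, then $G=1$ and $N^*=1$ almost surely. Yet a positive improvement has probability $0<(1-\delta)^m$.

**Clipping to a small interval.** Take one state, $\gamma=0$, $\phi=\sigma=R=1$, $\mathcal A=[-b,b]$ and reward $a/b$. Clip actions to $\mathcal A$, and use the exact gradient at $\theta=0$. As $b\to0$, we have $G=\mathbb P(|\mathcal N(0,1)|\le b)/b\to\sqrt{2/\pi}$ and $c\to0$. Thus $B^*\to\infty$, although $|J|\le1$.

## 6 Conclusions

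The adaptive batch size theorem follows from a bound on the linearization error of a Gaussian likelihood ratio and the factorization of a cubic. The argument keeps the step size, the batch size and the constant $c$ of [1] for every discount factor and action-space volume. It also leaves a spare factor of two, which can be kept as extra improvement or spent on dependent estimation errors.

## A Proofs

### Proof of Lemma 3.2

Fix $\theta$, $\Delta$ and $n\ge1$. Write $\mathbb E=\mathbb E_\theta$, $r_n=\mathcal R(s_{n-1},a_{n-1})$ and $\eta=M_\phi\|\Delta\|_1/\sigma$. Define $z,u\in\mathbb R^n$ by
$$z_t=\frac{a_t-\theta^T\phi(s_t)}{\sigma},\qquad u_t=\frac{\Delta^T\phi(s_t)}{\sigma},\qquad 0\le t<n .$$
Given the history up to and including $s_t$, the variable $z_t$ is standard normal and $u_t$ is a constant with $|u_t|\le\eta$. In particular, $\mathbb E[z^Tu]=0$.

Let $F(y)=e^{-\|y\|_2^2/2}$. The initial distribution and the transitions do not depend on the parameter. Hence the likelihood ratio of the first $n$ state-action pairs, under $\theta+\Delta$ against $\theta$, is
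$$L=\frac{F(z-u)}{F(z)}=e^{z^Tu-\|u\|_2^2/2}.$$
With $D=L-1-z^Tu$, we have
$$\mathbb E_{\theta+\Delta}[r_n]-\mathbb E[r_n]-\mathbb E[r_nz^Tu]=\mathbb E[r_nD]. \tag{2}$$
We claim that
$$\mathbb E|r_nD|\le\min\{1,\kappa\}\,Rn\eta^2. \tag{3}$$

*Case $\kappa\ge1$.* From $e^x\ge1+x$ we get $D\ge-n\eta^2/2$, and from $\mathbb EL=1$ we get $\mathbb ED=0$. Therefore $\mathbb E|D|=2\,\mathbb E[(-D)_+]\le n\eta^2$, which gives (3).

*Case $\kappa<1$.* The product $F(z)D$ is the remainder in the first-order Taylor expansion of $F(z-u)$ about $z$. The second derivative of $F$ at $y$ along a unit vector $v$ is $((v^Ty)^2-1)F(y)$. It lies in $[-1,1]$, because $q\le e^{q/2}$ for $q\ge0$. Hence $|D|\le n\eta^2/F(z)$. Since $r_n=0$ unless all $n$ actions lie in $\mathcal A$,
$$\mathbb E|r_nD|\le Rn\eta^2\;\mathbb E\prod_{t<n}\mathbf 1\{a_t\in\mathcal A\}e^{z_t^2/2}=Rn\eta^2\kappa^n .$$
The equality holds because each factor has conditional mean $\int_{\mathcal A}\mathrm da/(\sqrt{2\pi}\sigma)=\kappa$ given the history up to $s_t$. As $\kappa^n\le\kappa$, this gives (3).

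Now multiply (2) by $\gamma^{n-1}$ and sum over $n$, using (3) and $\sum_{n\ge1}n\gamma^{n-1}=(1-\gamma)^{-2}$:
$$\Big|J(\theta+\Delta)-J(\theta)-\sum_{n\ge1}\gamma^{n-1}\mathbb E[r_nz^Tu]\Big|\le\min\{1,\kappa\}\frac{R\eta^2}{(1-\gamma)^2}.$$
The series converges absolutely, since $|\mathbb E[r_nz^Tu]|\le Rn\eta$, and it is linear in $\Delta$. The right side is $O(\|\Delta\|_1^2)$. By the definition of the derivative, $J$ is differentiable at $\theta$ and the series equals $\nabla J(\theta)^T\Delta$. The comparison with $c$ follows from $\min\{1,\kappa\}\le\kappa$. $\square$

### Proof of Theorem 4.2

Let $\rho=(\sqrt{17}-3)/4\approx0.281$ and $h=2\rho^2(1-\rho)$. Then
$$2\rho^2+3\rho=1,\qquad \alpha_k^*=2\rho^2/c,\qquad \epsilon(\bar N)=\rho G .$$

*(i)* We have the identity
$$h(1+x)-x(1-x)^2=(x-\rho)^2(2-2\rho-x).$$
Indeed, the coefficients of $1$, $x^2$ and $x^3$ agree, and those of $x$ differ by $(1-\rho)(2\rho^2+3\rho-1)=0$. The right side is non-negative on $[0,1]$ and vanishes at $\rho$. For $y\ge\epsilon>0$, put $x=\epsilon/y$ and multiply by $y^3$ to obtain
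$$\epsilon\,(y-\epsilon)_+^2\le h\,y^2(y+\epsilon),\qquad\text{with equality if }\epsilon=\rho y. \tag{4}$$
The inequality also holds for $0\le y<\epsilon$, where its left side is zero.

Given any $\Lambda$ and $N$, set $\epsilon=\epsilon(N)$ and $w=\epsilon\sum_i\alpha_i(|g_i|+\epsilon)$. Apply (4) to each $y=|g_i|\le G$, then complete the square:
$$d_\delta^2\,\Upsilon_\delta(\Lambda,N)=\epsilon^2B(\Lambda,\epsilon)\le hG^2w-cw^2\le\frac{h^2G^4}{4c}.$$

At $(\Lambda^*,\bar N)$ the first inequality is an equality, because only coordinate $k$ moves and $\epsilon=\rho|g_k|=\rho G$. So is the second, because $2\rho(1+\rho)=1-\rho$ gives
$$w=\frac{2\rho^3(1+\rho)G^2}{c}=\frac{hG^2}{2c}.$$
This pair is therefore a global maximizer. Dividing by $\epsilon^2=\rho^2G^2$ and using $\rho(1-\rho)=(5\sqrt{17}-19)/8$, we find
$$B^*=\frac{\rho^2(1-\rho)^2G^2}{c}=\frac{393-95\sqrt{17}}{32\,c}\,G^2 .$$

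*(ii)* If $N\ge N^*$, then $\epsilon(N)\le\rho G$. Suppose also that $\|g-\nabla J(\theta)\|_\infty\le j\,\epsilon(N)$ with $j\in\{1,2\}$. Inequality (1) with error radius $j\rho G$ gives
$$J(\theta+\Lambda^*g)-J(\theta)\ge\frac{2\rho^2G^2}{c}\left(1-j\rho-2\rho^2\right)=(3-j)\frac{2\rho^3G^2}{c}\ge(3-j)B^*, \tag{5}$$
since $2\rho>0.56>(1-\rho)^2$. On $E_1\cap\dots\cap E_m$ we may take $j=1$. The two probability bounds are the product rule and the union bound. $\square$

### Proof of Corollary 4.3

Let $t=2\epsilon(N)$. In the first case, Chebyshev's inequality gives
$$\mathbb P(|g_i-\nabla_iJ(\theta)|>t)\le \frac{V}{Nt^2}=\frac\delta4 .$$
In the second, Hoeffding's inequality [12] bounds the same probability by $2e^{-2Nt^2/\mathbf R^2}=\delta^4/8\le\delta/4$. By the union bound, $\|g-\nabla J(\theta)\|_\infty\le2\epsilon(N)$ with probability at least $1-m\delta/4$. On this event, if $N\ge N^*$, then (5) applies with $j=2$.

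Finally, for $m\delta\le3$,
$$(1-\delta)^m\le e^{-m\delta}\le\frac1{1+m\delta}\le1-\frac{m\delta}4 .\qquad\square$$
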